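# Constant-factor approximation of networks of dynamical systems by trees with hidden nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the approximation of an arbitrary network of $n$ stationary processes by a tree of linear, possibly non-causal, systems. The error is the largest mismatch of the complex coherency over all pairs of processes and all frequencies. The data are coherency estimates on finitely many frequency bands. A polynomial-time procedure returns a single tree, with at most $n-2$ hidden nodes, together with its transfer functions. Up to the accuracy of the data, its error is within a large absolute constant factor of the error of the best tree without hidden nodes. Nothing is assumed about the true topology or the strength of the links. In contrast, the coherence minimum spanning tree can have error near $1/2$ while the best error tends to zero. Unless P = NP, the factor cannot be brought below $3/2$, and no factor is achievable against the best tree with hidden nodes.

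## I. Introduction

Large collections of interacting signals are often summarized by a tree, which is easy to read and needs few parameters. The practice goes back at least to Chow and Liu [2], and it is well established in the analysis of financial markets [3], where trees with unobserved nodes are also used [4].

Materassi and Innocenti [1] developed this approach for dynamical systems. They defined a distance between processes through the coherence function, and they proved that its minimum spanning tree (MST) recovers every well-posed tree of noisy linear systems. Exact identification has since been studied for networks with loops [5] and for trees with hidden nodes [6].

A second claim of [1] is supported only by an experiment: a tree should be useful as an approximation even when the network is not a tree. This is the usual situation in applications. Spanning tree methods do optimize global information criteria [2], [7], [8]. Those criteria are sums over all the nodes, however, and they can be large even when every pair of signals is described accurately. We ask a different question. *If some tree approximately explains the dynamics between every two nodes, can one compute a tree that does nearly as well, regardless of the size of the network?*

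The closest earlier result is static. Following Bresler and Karzand [9], Boix-Adserà, Bresler and Koehler [10] considered one real correlation matrix lying within $\varepsilon$ of a tree model. They showed that the spanning tree can fail, and their algorithm Chow–Liu++ attains error $O(\varepsilon)$. It separates weak links from strong links and treats the two classes by different methods. Constant factors are also known for fitting one dissimilarity matrix by a tree metric [11] or by a linear order [12].

These results do not cover dynamics. The same link may be almost noiseless in one band and blocked in another, so there is no common division into weak and strong links. Running a static algorithm on each band produces a different tree for each band.

We answer the question for dynamical networks, provided the output may contain hidden nodes. One topology serves all the frequencies, and the factor is independent of the numbers of nodes and bands. We are not aware of an earlier guarantee of this kind. The main tool is combinatorial: from any family of functions that are approximately unimodal on a common unknown tree, it builds a labelled tree with the same property and nine times the tolerance.

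The result has two limitations. The constant is large, so the guarantee is theoretical. Moreover, the output contains hidden nodes while the trees it is compared with do not. For one real matrix, [10] avoids hidden nodes, and we do not know whether this is possible for many bands.

Section II states the problem and Section III solves it. Section IV gives the example on which the MST fails, together with the hardness results. Section V applies the combinatorial tool to coherence distances and to nonlinear networks.

**Notation:**

- $V$: the set of the $n\ge3$ measured nodes;
- $\Phi_{uv}$: Fourier transform of $E[X_u(t)X_v(t+\tau)]$, with $\Phi_v\doteq\Phi_{vv}$;
- $[u,w]_T$: the path from $u$ to $w$ in the tree $T$, endpoints included;
- $\|M\|$: largest modulus of an entry of the matrix $M$.

## II. Problem set up

Let $X_v$, $v\in V$, be real, zero-mean, jointly wide-sense stationary processes, whose spectral densities $\Phi_v$ are bounded and bounded away from zero. The mechanism generating them may be nonlinear and may contain feedback. Their *coherency* is
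$$\gamma_{uv}(\omega)\doteq\frac{\Phi_{uv}(\omega)}{\sqrt{\Phi_u(\omega)\Phi_v(\omega)}}.$$
The coherence distance $d(u,v)$ of [1] is the square root of the frequency average of $1-|\gamma_{uv}|^2$.

We use the models of [1], allowing unmeasured nodes.

**Definition 1.** Let $S$ be a rooted tree whose nodes include $V$. A *Linear Cascade Model Tree* (LCMT) on $S$ is a family of processes with positive spectra such that
$$Y_v=H_vY_u+\varrho_v$$
whenever $v$ is a child of $u$, and $Y_v=\varrho_v$ at the root. The noises $\varrho_v$ are mutually uncorrelated at all lags, and their spectra may vanish. The filters need not be causal or rational. Nodes outside $V$ are called *hidden*.

**Definition 2.** Given weights $a_e\in[0,1]$ on the links of $S$, let $a(u,w)$ be their product along $[u,w]_S$. A matrix $\rho$ indexed by $V$ is *carried by* $S$ if, for some weights and some real phases $\varphi_v$,
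$$\rho_{uw}=a(u,w)\,e^{\mathrm i(\varphi_w-\varphi_u)}.$$

**Proposition 3.** *At each frequency, the coherency matrix on $V$ of an LCMT on $S$ is carried by $S$. Conversely, every piecewise constant function on $[0,\pi]$ whose values are carried by $S$ is almost everywhere the coherency of an LCMT on $S$ with the given spectra $\Phi_v$, $v\in V$.*

*Proof.* Let $v$ be a child of $u$, and let $z$ be neither $v$ nor a descendant of $v$. Then $\varrho_v$ is uncorrelated with $Y_z$ and $Y_u$, so the coherencies of the model satisfy $\rho_{zv}=\rho_{zu}\rho_{uv}$. By induction, coherencies multiply along paths. Since $S$ has no cycles, the phases of the links are differences of node phases.

For the converse, give the hidden nodes spectrum $1$ and phase $0$. On the link $e$ from $u$ to its child $v$, take
$$H_v=a_e\,e^{\mathrm i(\varphi_v-\varphi_u)}\sqrt{\Phi_v/\Phi_u},\qquad \Phi_{\varrho_v}=(1-a_e^2)\Phi_v,$$
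and extend to negative frequencies by conjugation. ∎

The *error* of a model with coherency $\rho(\omega)$ is
$$\Delta\doteq\operatorname*{ess\,sup}_\omega\|\gamma(\omega)-\rho(\omega)\|.$$
We write $\Delta^*$ for the infimum of $\Delta$ over all LCMTs without hidden nodes.

This error controls the Wiener filtering cost used in [1]. Suppose that $X_v$ is estimated from $X_u$ with the filter $\rho_{uv}\sqrt{\Phi_v/\Phi_u}$ prescribed by the model, and that the residual is weighted by a filter $Q$. The variance of the result exceeds its optimal value by
$$\frac1{2\pi}\int_{-\pi}^{\pi}|Q|^2\Phi_v\,|\gamma_{uv}-\rho_{uv}|^2\,d\omega\;\le\;\Delta^2\,E[(QX_v)^2].\tag{1}$$
The bound holds for every pair of nodes and every weight $Q$.

The *data* are Hermitian matrices $\gamma^1,\dots,\gamma^K$, one for each band of a partition of $[0,\pi]$ into intervals. They have unit diagonal and entries of modulus at most one, and they need not be positive semidefinite. Moduli, arguments and tolerances are given as rational numbers. Polynomial time refers to the total length of this input.

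## III. Main result

We first construct the topology, and then the moduli and the phases of the transfer functions.

For a tree $T$ on $V$ and a nonempty set $A\subseteq V$, let $\langle A\rangle$ be the smallest subtree containing $A$, regarded as a set of nodes. We use two standard facts.

- **(T1)** Finitely many pairwise intersecting subtrees have a common node.
- **(T2)** If two subtrees are disjoint, every subtree meeting both contains the shortest path between them.

**Definition 4.** A function $f:V\to\mathbb R$ is *$\eta$-unimodal* on $T$ if
$$f(v)\ge\min\{f(u),f(w)\}-\eta\qquad\text{whenever } v\in[u,w]_T.$$
A *labelled tree* is a tree with leaf set $V$ in which each hidden node $s$ has a label $\lambda(s)\in V$. Labels may be repeated.

Suppose that we are given a nonempty finite family of functions $f$, each $\eta_f$-unimodal on the same unknown tree $T$. For each $f$ and each $z\in V$, define the *chain* $x=(f,z)$, with levels
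$$x^k\doteq\{v\in V: f(v)\ge f(z)-k\eta_f\},\qquad k=0,1,2,\dots$$
The levels are known and nonempty. The subtrees they span are unknown, but
$$x^k\subseteq\langle x^k\rangle\subseteq x^{k+1}.\tag{2}$$
Call two distinct chains *adjacent* if their levels $0$ intersect. The graph of the chains is connected, because some chain has $x^0=V$.

We select the chains one at a time. Given a connected component $C$ of the unselected chains, we select one $x\in C$ and continue separately on the components of $C\setminus\{x\}$. Let $N(C)$ be the set of selected chains adjacent to a member of $C$. We shall maintain the invariant
$$\langle g^8\rangle\cap\langle h^4\rangle\ne\emptyset\qquad\text{for } g,h\in N(C),\ g\text{ selected before }h.\tag{3}$$
Each component $C'$ of $C\setminus\{x\}$ has $N(C')\subseteq N(C)\cup\{x\}$. Hence (3) is preserved if $x$ is *admissible*, that is, if $\langle g^8\rangle$ meets $\langle x^4\rangle$ for all $g\in N(C)$.

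The difficulty is to recognize an admissible chain. By (2), an intersection of subtrees may become visible in the data only one level higher, and we cannot afford to lose a level at each selection. The second test below certifies intersections without observing them.

**Test A.** If some $x\in C$ satisfies $g^8\cap x^4\neq\emptyset$ for all $g\in N(C)$, select it.

**Test B.** Take nodes $p,q\in V$ and chains $h,h'\in N(C)$, with $h$ selected before $h'$. Fix any one path $h,x_1,\dots,x_m,h'$ of adjacent chains with $m\geq1$ and $x_1,\dots,x_m\in C$. Put
$$A_0^k=h^{k+4},\qquad A_l^k=x_l^k\ \ (1\le l\le m),\qquad A_{m+1}^k=(h')^{k+4}.$$
Let $i$ and $j$ be the first and the last index $l$ with $\{p,q\}\subseteq A_l^3$, and put
$$L^k=\bigcup_{l<i}A_l^k,\qquad R^k=\bigcup_{l>j}A_l^k.$$
The test succeeds if

- (a) $i$ and $j$ exist, and $1\le i\le j\le m$;
- (b) $L^2\cap R^2=\emptyset$;
- (c) $p\in g^8$ for every $g\in N(C)$ selected after $h$.

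In that case, select $x_j$ if $x_j^4$ meets $L^1$, and select $x_i$ otherwise.

**Lemma 5.** *If (3) holds, a chain selected by either test is admissible.*

*Proof.* This is immediate for Test A. In Test B, consecutive sets $A_l^0$ intersect, so (2) gives $\langle L^k\rangle\subseteq L^{k+1}$ and $\langle R^k\rangle\subseteq R^{k+1}$.

Let $x$ be the selected chain. We claim that there are disjoint subtrees $U\supseteq h^4$ and $U'\supseteq(h')^4$ that both meet $x^4$.

If $x_j^4$ meets $L^1$, take $U=\langle L^1\rangle$ and $U'=\langle R^1\rangle$. They are disjoint by (b), and $x_j^0$ meets $R^0$.

Otherwise take
$$U=\langle L^0\rangle\subseteq L^1,\qquad U'=\langle x_j^3\cup R^0\rangle\subseteq x_j^4\cup R^1.$$
They are disjoint by (b) and by the case assumption. The set $x_i^0$ meets $U$, and $x_i^3$ meets $U'$ at $p$. The claim follows.

Now let $g\in N(C)$. If $g$ was selected after $h$, then $p\in g^8\cap x^4$ by (c). Otherwise $g=h$ or $g$ precedes $h$, and by (3) the subtree $\langle g^8\rangle$ meets both $U$ and $U'$. By (T2), both $\langle g^8\rangle$ and $\langle x^4\rangle$ contain the path joining $U$ to $U'$. ∎

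**Lemma 6.** *Either Test A succeeds, or Test B succeeds for some $p,q,h,h'$.*

*Proof.* If $N(C)$ is empty, Test A succeeds. Suppose next that the subtrees $\langle g^7\rangle$, $g\in N(C)$, have a common node. The union of the $\langle x^0\rangle$, $x\in C$, is a subtree meeting each of them. By (T1), some node lies in every $\langle g^7\rangle\subseteq g^8$ and in some $\langle x^0\rangle\subseteq x^4$. So Test A succeeds.

In the remaining case, intersect the subtrees $\langle g^7\rangle$ one by one, starting from the most recently selected chain. Let $h$ be the chain at which the intersection becomes empty, and let $M\ne\emptyset$ be the intersection over the chains selected after $h$.

Let $(p,q)$ be the first link on the shortest path of $T$ from $M$ to $\langle h^7\rangle$. Since $p\in M$, condition (c) holds. Since $q\notin M$, some $h'$ selected after $h$ has $q\notin\langle(h')^7\rangle$. The link $(p,q)$ divides $T$ into two sides. The set $A_0^3=h^7$ lies on the side of $q$, and $A_{m+1}^3=(h')^7$ lies on the side of $p$.

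Since consecutive sets $A_l^0$ intersect, one of them meets both sides. For that index, $\{p,q\}\subseteq\langle A_l^0\rangle\subseteq A_l^3$. This proves (a).

If $l<i$ or $l>j$, the subtree $\langle A_l^2\rangle\subseteq A_l^3$ does not contain both $p$ and $q$, so it lies on one side. Consecutive intersections then place $L^2$ on the side of $q$ and $R^2$ on the side of $p$. This proves (b). ∎

The order of selection is turned into a tree by the elimination construction familiar from chordal graphs and acyclic hypergraphs [13], [14].

**Theorem 7.** *Let finitely many functions $f:V\to\mathbb R$ and tolerances $\eta_f$ be given. Suppose that every $f$ is $\eta_f$-unimodal on the same unknown tree on $V$. Then one can compute in polynomial time a labelled tree $S$, with at most $n-2$ hidden nodes, such that*
$$f(\lambda(s))\ge\min\{f(u),f(w)\}-9\eta_f\tag{4}$$
*for every $f$, all $u,w\in V$ and every hidden node $s\in[u,w]_S$.*

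*Proof.* By Lemmas 5 and 6, all the chains can be selected while preserving (3). Each selection requires polynomially many tests, and none of them uses $T$.

If $x$ is selected from $C$, let its children be the chains selected from the components of $C\setminus\{x\}$. This defines a rooted tree on the chains. Of any two adjacent chains, one is an ancestor of the other.

The subtrees $\langle g^8\rangle$, $g\in N(C)\cup\{x\}$, intersect pairwise. By (T1) and (2), the known sets $g^9$ have a common node. Choose one as $\lambda(x)$.

For $u\in V$, the chains whose level $0$ contains $u$ are pairwise adjacent. Attach $u$ as a leaf to the deepest of them, which we call $x_u$.

Suppose that $u\in g^0$. Then $g$ is $x_u$ or an ancestor of $x_u$. Let $y\ne g$ be a chain on the path from $x_u$ to $g$. The component $C$ from which $y$ was selected contains $x_u$, so $g\in N(C)$. Hence every label on this path belongs to $g^9$.

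Given $f,u,w$, take $g=(f,z)$, where $z\in\{u,w\}$ has the smaller value of $f$. Then $u,w\in g^0$, so all the labels on the paths from $u$ and from $w$ to $g$ belong to $g^9$. These two paths cover the path from $u$ to $w$, and (4) follows.

Finally, delete the nodes that lie on no path between members of $V$, and suppress the hidden nodes of degree two. Property (4) is preserved, and at most $n-2$ hidden nodes remain. ∎

We next show that this topology supports accurate weights. Reading the weights directly from the labels could let errors accumulate along a path. Instead, the proof moves the hidden nodes along $T$ only when it is forced to. The observation that weak links damp the accumulated error is also used in [10].

**Lemma 8.** *Let $T$ be a tree on $V$ with weights $a_e\in[0,1]$, let $S$ be a labelled tree, and let $\theta>0$. Suppose that*
$$\min\{a(u,\lambda(s)),\,a(w,\lambda(s))\}\ge a_e-\theta\tag{5}$$
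*for every link $e=\{u,w\}$ of $T$ and every hidden node $s\in[u,w]_S$. Then $S$ has weights $b_e\in[0,1]$ such that*
$$a(u,w)-80\theta\le b(u,w)\le a(u,w)\qquad\text{for all }u,w\in V.$$

*Proof.* If $\theta\ge1/80$, take zero weights. Otherwise we may assume $0<a_e<1$. The general case follows by perturbing the weights, increasing $\theta$ slightly, and passing to a convergent subsequence of weights $b$.

*Construction.* Regard $T$ as a continuous metric tree in which the link $e$ has length $-\log a_e$, and let $D$ be its distance. Call $e$ *weak* if $a_e<1/2$ and *active* if $a_e\ge8\theta$. Weak links are longer than $\log2$, and all the other links are active. For active $e$, put
$$r_e=\frac{5\theta}{2\min\{a_e,1/2\}},\qquad B_e=\{y:D(y,e)\le r_e\}.$$
Thus $5\theta\le r_e<1/3$, and $r_e=5\theta$ unless $e$ is weak.

Write $[e]_S$ for the path of $S$ between the endpoints of $e$. For active $e$ and hidden $s\in[e]_S$, condition (5) at the endpoint farther from $\lambda(s)$ gives
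$$D(\lambda(s),e)\le-\log(1-\theta/a_e)\le\frac{8\theta}{7a_e}\le\frac{r_e}{2}.\tag{6}$$

For hidden $s$, let $Z_s$ be the intersection of the sets $B_e$ over the active links with $s\in[e]_S$, or all of $T$ if there are none. It is closed and connected, and it contains $\lambda(s)$. For a leaf $u$, let $Z_u=\{u\}$.

Root $S$ at a leaf $o$ and put $\mu(o)=o$. For each child $s'$ of a node $s$, let $\mu(s')$ be the point of $Z_{s'}$ nearest to $\mu(s)$. Then $\mu(u)=u$ on $V$, and
$$\mu(s)\in B_e\qquad\text{whenever $e$ is active and } s\in[e]_S.\tag{7}$$

Give each link $\{s,s'\}$ of $S$ the length $D(\mu(s),\mu(s'))$. Let $\ell$ denote path length in $S$, and put $b=e^{-\ell}$. The triangle inequality gives $\ell(u,w)\ge D(u,w)$, which is the upper bound on $b$.

For the lower bound we prove the following claim. If $u\ne w$ and $[u,w]_T$ consists of active links, at most one of which is weak, then
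$$\ell(u,w)\le D(u,w)+16r,\tag{8}$$
where $r$ is the largest radius $r_e$ on $[u,w]_T$. We shall use the elementary fact that, for distinct $m,m'\in V$,
$$[m,m']_S\subseteq\bigcup_{e\text{ on }[m,m']_T}[e]_S.\tag{9}$$

*Turning points.* Let $t_0$ be the node of $[u,w]_S$ nearest to the root. As $s$ descends from $t_0$ to $u$, the point $\mu(s)$ traces a walk in $T$ of length $\ell(t_0,u)$. Discard its steps of length zero, and cut it wherever a step begins by retracing the previous one.

This divides the walk into $J$ simple paths, with endpoints $y_0=\mu(t_0),y_1,\dots,y_J=u$. Suppose that $J\ge1$. For $0<j<J$, let $t_j$ be the node of $S$ at which the last step of the $j$-th piece ends. This node is hidden. Put $t_J=u$.

For $0<j<J$, the points $y_{j-1}$ and $y_{j+1}$ lie in the same component $\beta_j$ of $T\setminus\{y_j\}$. The point $y_j$ is the projection onto $Z_{t_j}$ of a point of $\beta_j$. Hence one of the finitely many connected sets defining $Z_{t_j}$, say $B_{e_j}$, misses $\beta_j$, and $D(y_j,e_j)=r_{e_j}$. Let $m_j\in V$ be the endpoint of $e_j$ nearest to $y_j$. Then
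$$y_j\in[y_{j-1},m_j]_T\cap[y_{j+1},m_j]_T.\tag{10}$$
Put also $m_0=w$ and $m_J=u$.

The path $[e_j]_S$ contains $t_j$ and $m_j$. By (7), it contains neither $t_{j-1}$ nor $t_{j+1}$. Therefore the leaf $m_j$ branches off $[u,w]_S$ strictly between $t_{j-1}$ and $t_{j+1}$. It follows that
$$t_j\in[m_i,m_k]_S\quad(0\le i<j<k\le J),\qquad t_0\in[m_0,m_1]_S,\tag{11}$$
and the endpoints of each of these paths are distinct.

By (7) and (9), each $y_j$ is within $r$ of $[u,w]_T$. Hence each $m_j$ is within $2/3<\log2$ of $[u,w]_T$. Consequently every link on a path $[m_i,m_k]_T$ is active and has radius at most $r$. Such a link can be weak only if it is the weak link of $[u,w]_T$.

*There are at most four pieces.* Let $2\le j<J$. By (10) at the neighbouring indices, and since $m_J=y_J$, both $m_{j-1}$ and $m_{j+1}$ lie in $\beta_j$. By (9) and (11), some link $e$ on the path between them has $t_j\in[e]_S$. This link lies in $\beta_j$, so it misses $B_{e_j}$. Applying (6) at $t_j$ to both $e$ and $e_j$, we obtain
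$$r_{e_j}<D(e,e_j)\le\tfrac12r_e+\tfrac12r_{e_j}.$$
Thus $r_e>r_{e_j}\ge5\theta$, and $e$ is weak.

If $[u,w]_T$ has no weak link, this shows that $J\le2$. Otherwise its weak link separates $m_{j-1}$ from $m_{j+1}$ for every $2\le j<J$.

On the other hand, suppose that $m_i$ and $m_k$ are on the same side of the weak link, and let $i<j<k$. By (7), (9) and (11), the node $m_j$ is within $2/3$ of $[m_i,m_k]_T$, so it is on that side too. The sequence $m_0,\dots,m_J$ therefore changes side at most once. At most two indices $j$ can then have $m_{j-1}$ and $m_{j+1}$ on opposite sides, and so $J\le4$.

*Length of the walk.* Let $0\le j<J$. By (7), (9) and (11), the point $y_j$ is within $r$ of $[w,m_{j+1}]_T$. Hence
$$D(w,y_j)+D(y_j,m_{j+1})\le D(w,m_{j+1})+2r\le D(w,y_{j+1})+D(y_{j+1},m_{j+1})+2r.$$
Since $y_{j+1}\in[y_j,m_{j+1}]_T$, this gives
$$D(y_j,y_{j+1})\le D(w,y_{j+1})-D(w,y_j)+2r.$$
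Summing over $j$, we find
$$\ell(t_0,u)\le D(w,u)-D(w,y_0)+8r,$$
which also holds when $J=0$. Add the same inequality with $u$ and $w$ exchanged, and use $D(u,y_0)+D(w,y_0)\ge D(u,w)$. This proves (8).

*General pairs.* If $u=w$ or $a(u,w)<8\theta$, the lower bound on $b$ is trivial. Otherwise all the links of $[u,w]_T$ are active. If none is weak, (8) bounds the excess $\ell(u,w)-D(u,w)$ by $80\theta$.

If some are weak, cut the path into subpaths with exactly one weak link each. By (8) and the triangle inequality for $\ell$, the excess is at most
$$40\theta\sum_{e\text{ weak}}\frac1{a_e}\;\le\;40\theta\prod_{e\text{ weak}}\frac1{a_e}\;\le\;\frac{40\theta}{a(u,w)},$$
because each term $1/a_e$ exceeds $2$. In both cases,
$$b(u,w)\ge a(u,w)\,e^{-80\theta/a(u,w)}\ge a(u,w)-80\theta.\qquad∎$$

The phases can be fitted without reference to the topology.

**Lemma 9.** *Let $\varepsilon>0$ and a data matrix $\gamma$ be given. Suppose that $\|\gamma-\rho\|\le\varepsilon$ for some $\rho$ carried by an unknown tree $T$ on $V$. Then one can compute in polynomial time phases $\hat\varphi_v$ such that*
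$$\bigl|\gamma_{uw}-|\gamma_{uw}|\,e^{\mathrm i(\hat\varphi_w-\hat\varphi_u)}\bigr|\le8\varepsilon\qquad\text{for all }u,w.$$

*Proof.* Let $\varphi_v$ be the phases of $\rho$, and let $G$ be the graph of the pairs with $|\gamma_{uw}|\ge2\varepsilon$. For each such pair, $\gamma_{uw}$ has an argument $\alpha^*_{uw}=-\alpha^*_{wu}$ with
$$|\alpha^*_{uw}-(\varphi_w-\varphi_u)|\le\arcsin\frac{\varepsilon}{|\gamma_{uw}|}\le\min\Bigl\{\frac\pi6,\frac{2\varepsilon}{|\gamma_{uw}|}\Bigr\}.$$

We look for antisymmetric arguments $\alpha_{uw}$ of the $\gamma_{uw}$ such that $|\alpha_{uv}+\alpha_{vw}+\alpha_{wu}|\le\pi/2$ on every triangle of $G$. The unknowns are the integer multiples of $2\pi$ to be added to the given arguments, and each triangle imposes one linear equation on them. The system has the solution $\alpha^*$. Linear equations over the integers are solvable in polynomial time [15], so we obtain some solution $\alpha$.

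Put $\nu=\alpha-\alpha^*$. Its sum around a triangle of $G$ is a multiple of $2\pi$ of modulus at most $\pi$, and hence is zero. Choose numbers $\psi_v$ with $\psi_w-\psi_u=\nu_{uw}$ on every link of $T$ that belongs to $G$.

If $|\gamma_{uw}|\ge4\varepsilon$, every pair of nodes on $[u,w]_T$ has $|\rho|\ge3\varepsilon$ and so belongs to $G$. The triangle identities then give $\nu_{uw}=\psi_w-\psi_u$. Thus $\hat\varphi=\varphi+\psi$ satisfies the linear inequalities
$$|\hat\varphi_w-\hat\varphi_u-\alpha_{uw}|\le\frac{2\varepsilon}{|\gamma_{uw}|}\qquad\text{whenever }|\gamma_{uw}|\ge4\varepsilon.$$
Round their bounds outward to rational numbers, by at most $\varepsilon$, and find a solution by linear programming. The error is at most $3\varepsilon$ on these pairs, and at most $2|\gamma_{uw}|<8\varepsilon$ on the others. ∎

The three parts now combine into the main theorem. The tolerance may vary from band to band.

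**Theorem 10.** *Let data $\gamma^1,\dots,\gamma^K$ and tolerances $\varepsilon_1,\dots,\varepsilon_K>0$ be given. Suppose that one unknown tree $T$ on $V$ carries matrices $\rho^k$ with $\|\gamma^k-\rho^k\|\le\varepsilon_k$ for all $k$. Then one can compute in polynomial time a tree $S$, with leaf set $V$ and at most $n-2$ hidden nodes, and matrices $\hat\rho^k$ carried by $S$, such that*
$$\|\gamma^k-\hat\rho^k\|\le1700\,\varepsilon_k\qquad\text{for all }k.$$

*Proof.* If $v\in[u,w]_T$ and $z\in V$, then $v$ lies on $[z,u]_T$ or on $[z,w]_T$. Hence $|\rho^k_{zv}|\ge\min\{|\rho^k_{zu}|,|\rho^k_{zw}|\}$. The $nK$ functions $v\mapsto|\gamma^k_{zv}|$ are therefore $2\varepsilon_k$-unimodal on $T$. Let $S$ be the tree that Theorem 7 returns for them.

Fix a band and drop the index $k$. We may assume $\varepsilon<1$, since otherwise zero weights suffice. Inequality (4), applied with $z=u$ and with $z=w$, shows that the weights of $\rho$ satisfy (5) with
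$$\theta=18\varepsilon+2\varepsilon=20\varepsilon.$$

Take the weights $b_e$ given by Lemma 8 and replace each by $\max\{b_e,\varepsilon\}$. This raises each path product by at most $\varepsilon$. Hence there are finite nonnegative link lengths on $S$ such that
$$|\gamma_{uw}|-1601\varepsilon\le e^{-\ell(u,w)}\le|\gamma_{uw}|+2\varepsilon\qquad\text{for all }u,w\in V.$$
Drop the nonpositive lower bounds and take logarithms. The result is a feasible linear program in the lengths, of the kind used for a known static topology in [16]. Round its bounds outward to rational numbers, by at most $\varepsilon$, and solve it.

The resulting moduli are within $1602\varepsilon$ of the $|\gamma_{uw}|$. With the phases of Lemma 9, the total error is at most $1610\varepsilon$. ∎

The optimal error need not be known in advance.

**Corollary 11.** *Consider any network as in Section II. Suppose that $\|\gamma(\omega)-\gamma^k\|\le\delta$ almost everywhere on the $k$-th band, for every $k$ and a known $\delta\in(0,1]$. Then one can compute in polynomial time a tree with at most $n-2$ hidden nodes, with weights and phases on each band, such that the LCMT given by Proposition 3 has error*
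$$\Delta\le3500\,(\Delta^*+\delta).$$

*Proof.* Take LCMTs on $V$ whose errors tend to $\Delta^*$. Evaluate each at one frequency per band at which both its error bound and the data bound hold. There are finitely many trees on $V$, and each carries a compact set of matrices. Hence the hypothesis of Theorem 10 holds with all tolerances equal to $\Delta^*+\delta$.

Run the procedure with common tolerance $\delta,2\delta,4\delta,\dots$, up to the first value exceeding $2$. Abandon a run if one of its steps has no solution, and keep the output closest to the data.

Since $\Delta^*\le1$, one of the tolerances lies between $\Delta^*+\delta$ and twice that value. The retained output is thus within $3400(\Delta^*+\delta)$ of the data, and within a further $\delta$ of $\gamma(\omega)$. ∎

The accuracy $\delta$ concerns only pairs of processes, and it does not have to decrease as $n$ grows. By (1), the single tree model then approximates all the pairwise Wiener filters at once.

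## IV. Examples and limits

The first example shows that the MST has no comparable guarantee, even with exact data and optimally chosen transfer functions. It adapts the failure of the Chow–Liu algorithm found in [10].

**Proposition 12.** *There is a sequence of networks with $\Delta^*\to0$ for which every LCMT on the coherence MST has error at least $1/2-o(1)$.*

*Proof.* Let $m\ge2$, $\varepsilon=m^{-1/2}$ and $q=1-\varepsilon$. Let $(Z_1,\dots,Z_m)$ be a white vector process with $E[Z_iZ_j]=q^{|i-j|}$. Let $N_+$ and $N_-$ be unit white noises, uncorrelated with each other and with $Z$. Define
$$X_{i,\pm}=\sqrt q\,Z_i+\sqrt\varepsilon\,N_\pm.$$
The coherency equals $q^{|i-j|+1}+\varepsilon$ for equal signs and $q^{|i-j|+1}$ for opposite signs.

Both values are within $\varepsilon$ of $q^{|i-j|}$. That matrix is carried by the path on the nodes $(i,+)$, with each $(i,-)$ attached to $(i,+)$ by a link of weight one. So $\Delta^*\le\varepsilon$.

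Since $q^2+\varepsilon>q$, the MST consists of the two paths of constant sign and one link from $(j,+)$ to $(j,-)$. Choose $i$ with $|i-j|\ge(m-1)/2$. Every matrix carried by the MST satisfies
$$|\rho_{(i,+),(i,-)}|\le|\rho_{(i,+),(j,+)}|.$$
The true coherency of the first pair is $q$, while that of the second is at most $q^{(m-1)/2}+\varepsilon$. The error is at least half the difference of these two numbers, and this lower bound tends to $1/2$. ∎

The next examples rest on a theorem of Steel [17]. A *quartet* $ab|cd$ consists of four distinct elements of a set $W$, and a tree *displays* it if the paths $[a,b]$ and $[c,d]$ are disjoint. Steel proved that it is NP-complete to decide whether some tree with leaf set $W$ displays all the quartets in a given list.

**Proposition 13.** *Unless P = NP:*

1. *Theorem 10 fails if $1700$ is replaced by any constant $\kappa<3/2$;*
2. *no polynomial-time procedure distinguishes data carried exactly by one tree with hidden nodes from data on which every tree, with or without hidden nodes, has error at least $1/2$.*

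*Proof.* Suppose that $\rho$ is carried by a tree in which $[a,b]$ and $[c,d]$ meet. Factoring the four paths at a common node gives
$$|\rho_{ab}\rho_{cd}|\le|\rho_{ac}\rho_{bd}|.\tag{12}$$
So a tree displays $ab|cd$ whenever it carries a matrix violating (12). Elements of $W$ can be made leaves by adding pendant links, without affecting this conclusion.

Given a list of quartets, create one band for each quartet $ab|cd$, and set $\gamma_{ab}=\gamma_{cd}=1$ in that band.

For the first statement, let $V$ consist of $W$ and $|W|$ further nodes, and put $\varepsilon=1/4$. Set the four entries between $\{a,b\}$ and $\{c,d\}$ to $1-3\varepsilon$, and all the remaining off-diagonal entries to $1-\varepsilon$.

If some tree displays the list, we may assume that it has at most $|W|-2$ internal nodes. Use the further nodes as its internal nodes, and attach the unused ones as leaves. In each band, give weight $1-2\varepsilon$ to one link separating $[a,b]$ from $[c,d]$, and weight one to the others. The error is at most $\varepsilon$.

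Conversely, any fit within $\kappa\varepsilon$ violates (12) in every band, because $1-\kappa\varepsilon>1-3\varepsilon+\kappa\varepsilon$. A procedure with factor $\kappa$ would therefore decide Steel's problem.

For the second statement, let $V=W$ and set all the remaining off-diagonal entries to zero. A tree displaying the list carries these data exactly, with weight one on $[a,b]$ and $[c,d]$ and weight zero elsewhere. Any fit with error below $1/2$ violates (12) in every band. ∎

## V. Coherence distances and nonlinear networks

Theorem 7 uses only the fact that similarity decreases along paths. It therefore applies when only the distances of [1] are available, and also when the links are nonlinear. In these settings it gives a structural guarantee rather than a full model: each label on a path approximately mediates the dependence between the ends of that path.

**Corollary 14.** *Let $T$ be an unknown tree on $V$. Suppose that one of the following matrices is known entrywise within a given $\varepsilon$:*

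1. *the squared coherence distances of an LCMT $(X_v)$ on $T$;*
2. *the mutual informations $I(X_u;X_v)$ of finite-valued random variables forming a Markov field on $T$.*

*Then one can compute in polynomial time a labelled tree $S$ with the following property for all $u,w\in V$ and every label $v$ on $[u,w]_S$.*

*In case 1, replacing the Wiener filter from $X_u$ to $X_w$ by the cascade of Wiener filters through $X_v$ raises the cost with weight $|Q|^2=1/\Phi_w$ by at most $20\varepsilon$. In case 2, $I(X_u;X_w\mid X_v)\le20\varepsilon$, whatever the alphabet sizes.*

*Proof.* Let $\sigma$ be $1-d^2$ in case 1 and the mutual information in case 2. The function $\sigma(z,\cdot)$ is nonincreasing along every path of $T$ leaving $z$. Apply Theorem 7 to the measured rows of $\sigma$, with tolerance $2\varepsilon$.

Let $v=\lambda(s)$ with $s\in[u,w]_S$, and let $m$ be the node common to the three paths of $T$ joining $u$, $v$ and $w$. The node $s$ lies on $[u,m]_S$ or on $[m,w]_S$. Both quantities to be bounded are symmetric in $u$ and $w$, so we may assume the former. Then (4) gives
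$$\sigma(u,m)-\sigma(u,v)\le20\varepsilon.$$

In case 1 we have $\gamma_{uv}\gamma_{vw}=\gamma_{uw}|\gamma_{mv}|^2$. By (1), the excess cost is the frequency average of
$$|\gamma_{uw}|^2(1-|\gamma_{mv}|^2)^2\le|\gamma_{um}|^2-|\gamma_{uv}|^2,$$
and the average of the right side is $\sigma(u,m)-\sigma(u,v)$.

In case 2, the variable $X_u$ is independent of $(X_v,X_w)$ given $X_m$. Hence
$$I(X_u;X_w\mid X_v)\le I(X_u;X_m\mid X_v)=\sigma(u,m)-\sigma(u,v).\qquad∎$$

## VI. Conclusions

A network of stationary processes can be approximated in polynomial time by one tree of linear systems with at most $n-2$ hidden nodes. Up to the accuracy of the data, the worst pairwise coherency error is within a constant factor of that of the best tree on the measured nodes. The coherence MST has no such property. Unless P = NP, a factor of at least $3/2$ is unavoidable, and the comparison cannot be extended to all trees with hidden nodes.

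Three questions remain open: whether the hidden nodes can be removed efficiently, whether the constant can be made practical, and whether the fitted model admits a similar guarantee when the error is averaged over frequency.
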